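# Identification of Periodic FM Signals with Positive Parameters from the Magnitude Spectrum

Claude

*Autonomous unpublished manuscript*

Abstract—**The magnitudes of the harmonics of a frequency modulated signal are used to identify the network of oscillators that generated it. Any cascaded or parallel routing is allowed, as is instantaneous feedback whose index matrix has spectral radius below one. The frequencies are assumed positive, the indices and amplitudes nonnegative, the initial phases zero, and the output periodic. Within this class, the magnitudes of all sufficiently high harmonics are shown to determine the routing and every parameter, apart from redundant oscillators and unmodulated sinusoids at the output. The remaining ambiguity is described exactly. The conclusion fails for negative indices and for nonperiodic outputs.**

## I. Introduction

A uniqueness theorem is proved for the problem of recovering a frequency modulation (FM) synthesizer [2] from its magnitude spectrum. Yao and Sethares [1, Example 4.3] used a genetic algorithm (GA) to estimate the parameters of a cascaded and a parallel FM signal. Their parameters are positive, their initial phases are zero, and their binary encoding makes every candidate signal periodic. The GA fitted the data with estimates far from the true values, which they attributed to a lack of identifiability. This raises the question of how much can be discarded from such a signal before its parameters really are lost. We show that one may discard the phase of every harmonic, together with any finite number of the magnitudes.

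Magnitudes are the usual data in FM matching. The GA was applied to spectral matching in [3] and extended to nested and feedback modulation in [4]. Gradient methods with a magnitude loss are used in [5], and [6] attributes the ill-posedness of synthesizer inversion largely to symmetries such as permutations. Bessel series for FM spectra are classical [2], [7]. For nested modulators with rational frequency ratios, however, infinitely many sidebands of both signs fall on a single harmonic. We know of no earlier uniqueness theorem for the resulting magnitudes.

The closest results are of two kinds. First, deep tanh networks have been identified from their complete input-output maps [8], [9]. We borrow from that work the ideas of merging two networks and of continuing them into the complex plane. Second, there is a large literature on phase retrieval [10]. The sign retrieval theorem of [11] needs an oversampled spectrum, which the harmonics of a periodic signal do not provide. In [12], the power spectrum is shown to separate, up to sign, the signals in a generic linear image of a semialgebraic set of small dimension. FM signals form a fixed transcendental family, so that theorem does not apply. The result here needs no genericity and no bound on the size of the competing network.

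The proof starts from the fact that if two sine series have the same magnitudes, their sum and difference have disjoint spectra. We rule this out by showing that an FM signal cannot miss too many harmonics in a residue class. Without feedback, the argument adapts Hayman's saddle point method [13] and a one-sided form of Borel's theorem on exponentials [15]. With feedback, it adapts the Perron–Frobenius analysis of positive systems of equations [14, Ch. VII]. In both cases, cancellation is excluded by Ax's theorem [16].

Section II defines the networks and lists the published results that are used. Section III proves the theorem and draws its consequence for the GA. Section IV explains the experiment of [1] and gives counterexamples outside the hypotheses. Section V discusses what remains open.

## II. FM Networks and Their Spectra

### A. Problem Statement

An *FM network* consists of $n$ oscillators with phases

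$$\theta_j(t)=\omega_jt+\sum_{l=1}^n I_{jl}\sin\theta_l(t) \tag{2.1}$$

and output

$$y(t)=\sum_{j=1}^nA_j\sin\theta_j(t). \tag{2.2}$$

Writing $I=[I_{jl}]$ and $\rho$ for the spectral radius, we assume throughout that

$$\omega_j>0,\qquad I_{jl}\ge0,\qquad A_j\ge0,\qquad \rho(I)<1. \tag{2.3}$$

The last condition is automatic without feedback. It gives a positive vector $v$ and a number $\lambda<1$ with $Iv\le\lambda v$. Thus (2.1) is a contraction in a weighted maximum norm and has exactly one real solution for each $t$. This solution is odd and real analytic, and $\theta_j'(0)>0$.

The two forms in [1] are

$$y(t)=\sin(\omega_3t+I_{32}\sin(\omega_2t+I_{21}\sin\omega_1t)) \tag{2.4}$$

and

$$y(t)=\sin(\omega_2t+I_{21}\sin\omega_1t)+\sin(\omega_4t+I_{43}\sin\omega_3t). \tag{2.5}$$

For a periodic output, scale time so that $2\pi$ is a period. Then

$$y(t)=\sum_{k\ge1}b_k\sin kt. \tag{2.6}$$

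The problem is to determine the network from the numbers $|b_k|$.

### B. Features of the Network

*1) Routing:* Oscillator $l$ is a *modulator* of $j$ if $I_{jl}>0$. It is an *ancestor* of $j$ if a chain of one or more such connections leads from $l$ to $j$. We call $j$ *modulated* if it has a modulator, and *loop-free* if none of its ancestors lies on a cycle. A *carrier* is an oscillator with $A_j>0$. An unmodulated carrier is *pure*.

*2) Reduction:* A network is *reduced* if its phases are distinct functions and every oscillator is a carrier or an ancestor of one. Any network can be reduced without changing its output. From each group with a common phase, keep a member with least $v_j$ and transfer to it the amplitudes and outgoing indices of the others. This merging preserves $Iv\le\lambda v$. Then delete the oscillators that do not reach the output.

*3) Joint Network:* Two networks can be placed side by side and their equal phases merged. The result is one network with distinct phases and two amplitude vectors, one for each output.

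*4) Core:* The *core* of a reduced network is obtained by setting the amplitudes of its pure carriers to zero and reducing again.

### C. Results Used

*1) Ax's Theorem* [16], [17]: Let $v_1,\dots,v_N$, $N\ge1$, be holomorphic on a plane domain.

- (a) If no nontrivial integer combination of the $v_i$ is constant, then $\mathbb C(v_1,\dots,v_N,e^{v_1},\dots,e^{v_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.
- (b) Let $K\supset\mathbb C$ be a field of meromorphic functions on the domain, closed under differentiation. If no nontrivial product of integer powers of the $e^{v_i}$ is algebraic over $K$, then $K(v_1,\dots,v_N,e^{v_1},\dots,e^{v_N})$ has transcendence degree at least $N$ over $K$.

*2) Pringsheim's Theorem* [14, Ch. IV]: A power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $r$.

*3) Singularity Analysis* [14, Ch. VI]: Let $\chi(w)=\sum\chi_qw^q$ converge in an annulus of outer radius $w_0$ and continue across the outer circle except at $w_0$. Suppose that at $w_0$ it is a convergent series in $(w_0-w)^{1/N}$ whose least nonintegral exponent is $\alpha$. Then $\chi_q\sim Cq^{-\alpha-1}w_0^{-q}$ as $q\to+\infty$, with $C\ne0$.

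*4) Puiseux's Theorem* [18]: An irreducible germ of a complex analytic curve on which a coordinate $z$ is nonconstant has a one-to-one holomorphic parameterization with $z=z_0+\zeta^N$.

*5) Finiteness* [19], [20]: Let $X$ be a compact semialgebraic set. The ring of germs along $X$ of real analytic functions is Noetherian. If $f,g$ are continuous and subanalytic on $X$ and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$ (Łojasiewicz's inequality).

## III. Identifiability from the Magnitude Spectrum

The propositions below concern a fixed network with distinct phases. Put $z=\sigma+it$ and define

$$h_j(it)=i\theta_j(t),\qquad S_j=\sinh h_j,\qquad \mu_j(z)=h_j(z)-\omega_jz.$$

Then (2.1) becomes

$$h_j(z)=\omega_jz+\sum_lI_{jl}\sinh h_l(z). \tag{3.1}$$

If $j$ is modulated, then $\mu_j'(0)>0$, so $\mu_j$ is not constant.

### A. Continuation and Independence

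*Proposition 3.1:* There are numbers $r_j\in(0,\infty]$, with $r_l\ge r_j$ whenever $l$ is an ancestor of $j$, such that $h_j$ extends to an odd holomorphic function on $|\sigma|<r_j$ and

$$|\operatorname{Re}\mu_j(\sigma+it)|\le\mu_j(\sigma),\qquad 0\le\sigma<r_j. \tag{3.2}$$

If $j$ is loop-free, then $r_j=\infty$. Otherwise $r_j<\infty$, and the following hold.

1. $h_j$ is singular at $z=r_j$.
2. At each $z_0=r_j+it$, it is a convergent power series in $(z-z_0)^{1/N}$ for some $N$.
3. It is holomorphic at $r_j+it$ unless $\omega_lt\in\pi\mathbb Z$ for some $l$.

*Proof:* Restrict all vectors to $j$ and its ancestors. Define

$$g^0(\sigma,t)=i\theta(t),\qquad g^{N+1}=\omega z+I\sinh g^N,\qquad a^N(\sigma)=g^N(\sigma,0).$$

The $a^N$ are entire, and their Taylor coefficients are nonnegative and nondecreasing in $N$. We have $g^1-g^0=\omega\sigma$, $|\cosh w|\le\cosh\operatorname{Re}w$, and

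$$\sinh w_1-\sinh w_0=(w_1-w_0)\int_0^1\cosh((1-x)w_0+xw_1)\,dx.$$

Induction therefore gives, componentwise,

$$|\operatorname{Re}g^N|\le a^N(|\sigma|),\qquad |g^{N+1}-g^N|\le(a^{N+1}-a^N)(|\sigma|). \tag{3.3}$$

Let $a=\lim a^N$ and $r_j=\sup\{\sigma\ge0:a_j(\sigma)<\infty\}$. Finiteness of $a_j(\sigma)$ implies finiteness for every ancestor. For small $\epsilon$, and then small $\sigma>0$, we have $\omega\sigma+I\sinh(\epsilon v)\le\epsilon v$. Hence $r_j>0$. By monotone convergence, $a_j$ is a power series with nonnegative coefficients and radius $r_j$.

Whenever $a_j(s)<\infty$, (3.3) shows that $g^N$ converges uniformly on $|\sigma|\le s$. The limit $h$ is a continuous odd solution of (3.1), agrees with $a$ on $[0,s]$, and satisfies (3.2).

Let $M(z)=I\operatorname{diag}(\cosh h_l(z))$, so that $|M(z)|\le M(|\sigma|)$ entrywise. For $0\le\sigma<s<r_j$, convexity shows that the positive vector $u=a(s)-a(\sigma)$ satisfies

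$$u\ge\omega(s-\sigma)+M(\sigma)u.$$

Thus $\rho(M(\sigma))<1$, and $h$ is holomorphic in the open strip by the implicit function theorem. If $j$ is loop-free, the iteration terminates and $r_j=\infty$.

Suppose now that there is a cycle. If $H$ is the largest $a_l(\sigma)$ on it and $c$ is its least index, then $c\sinh H\le H$. So $H$ is bounded independently of $\sigma<r_j$. Since $a_l(\sigma)\ge\omega_l\sigma$, we get $r_j<\infty$. The oscillators off the cycles are obtained from those on the cycles by finitely many substitutions, so they too stay bounded. Hence $a(r_j)$ is finite, and $h$ is continuous and satisfies (3.2) up to $\sigma=r_j$. Pringsheim's theorem gives 1).

The graph of $h$ over a small half-disk at $z_0$ is connected, and the solution set of (3.1) is a smooth curve near each point of this graph. The graph therefore lies in a single one-dimensional irreducible component of the solution set at $(z_0,h(z_0))$. Puiseux's theorem gives 2).

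If $h_j$ is singular at $z_0$, then $1$ is an eigenvalue of $M(z_0)$. For some strongly connected set $B$ of oscillators containing a cycle, the corresponding diagonal blocks then satisfy

$$\rho(|M_B(z_0)|)\ge1\ge\rho(M_B(r_j)).$$

The Perron root of an irreducible matrix is strictly monotone in its entries, so $|\cosh h_l(z_0)|=\cosh h_l(r_j)$ for $l\in B$. Since $|\cosh(x+ix')|^2=\cosh^2x-\sin^2x'$, this forces

$$|\operatorname{Re}h_l(z_0)|=h_l(r_j),\qquad \operatorname{Im}h_l(z_0)\in\pi\mathbb Z.$$

By (3.2) and $\omega_l>0$, the first equality implies $\operatorname{Re}\mu_l(z_0)=\mu_l(r_j)$. Every modulator $m$ of $l$ then has $\operatorname{Re}S_m(z_0)=S_m(r_j)$, which requires $|\cos\operatorname{Im}h_m(z_0)|=1$. Thus $\mu_l(z_0)$ is real, and $\omega_lt=\operatorname{Im}h_l(z_0)\in\pi\mathbb Z$. □

*Proposition 3.2:* If $\pm h_j(z+i\tau)-h_l(z)$ is constant for some real $\tau$, then the sign is $+$, $j=l$, and $\mu_j(z+i\tau)=\mu_j(z)$.

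*Proof:* On the imaginary axis the $\mu$'s are bounded and the $h$'s are imaginary. Hence $\pm\omega_j=\omega_l$, the sign is $+$, and the constant is imaginary. By (3.2), taking the supremum over $t$ of the real parts gives $h_j(\sigma)=h_l(\sigma)$ for small $\sigma>0$. So $j=l$. Finally, $\mu_j(z+i\tau)-\mu_j(z)$ is constant, and boundedness on the axis makes it zero. □

*Proposition 3.3:* Let $g_1,\dots,g_N$ be holomorphic on a domain, each being an affine function of $z$ plus a linear combination of $\sinh g_1,\dots,\sinh g_N$. Let $\psi_1,\dots,\psi_s$ belong to the additive group $V$ that they generate.

1. If no two $\psi_a$ differ by a constant, the $e^{\psi_a}$ are linearly independent over $\mathbb C(z)$.
2. Let $K\supset\mathbb C(z)$ be a field of meromorphic functions closed under differentiation. If no $e^{\psi_a-\psi_b}$ with $a\ne b$ is algebraic over $K$, the $e^{\psi_a}$ are linearly independent over $K$.

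*Proof:* In case 1), put $K=\mathbb C(z)$ and let $V_0$ consist of the constants in $V$. In case 2), let $V_0$ consist of the $\psi\in V$ with $e^\psi$ algebraic over $K$. The group $V/V_0$ is finitely generated and torsion-free. Let $v_1,\dots,v_q$ represent a basis.

Each $e^\psi$, $\psi\in V$, is a Laurent monomial in the $e^{v_i}$ times a nonzero function algebraic over $K$. The equations for the $g_i$ then show that all of $V$ is algebraic over $K(e^{v_1},\dots,e^{v_q})$. By Ax's theorem, part (a) or (b) respectively, the $e^{v_i}$ are algebraically independent over $K$, and hence over any algebraic extension of $K$. The $e^{\psi_a}$ correspond to distinct monomials. □

These propositions settle the case in which the waveform is known. Without feedback, the first assertion below also follows from Borel's theorem [15].

*Theorem 3.1:* Two reduced networks satisfying (2.3) whose outputs agree on an interval coincide up to relabeling. If the output of such a network has period $2\pi$, all its frequencies are integers.

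*Proof:* By analyticity the outputs agree everywhere. By Propositions 3.2 and 3.3, the function $z$ and the $S_j$ of the joint network are linearly independent. So the carriers of the two networks match in phase and amplitude. Whenever two oscillators match in phase, (3.1) and the same independence show that their frequencies, modulators, and indices match. Working back from the carriers reaches every oscillator.

Now suppose that $\sum c_jS_j$ has period $2\pi i$ and $c_j\ne0$. By the same propositions, $e^{h_j(z+2\pi i)}$ must be proportional to one of the $e^{\pm h_l(z)}$, and this can only be $e^{h_j(z)}$. Hence $\mu_j$ has period $2\pi i$, and comparing coefficients gives $e^{2\pi i\omega_j}=1$. Apply this first to the output and then successively to the $\mu_j$. □

From here through Theorem 3.2, the frequencies are integers. For a $2\pi i$-periodic function, write $\Phi(z)=\sum_k\Phi[k]e^{kz}$, so that

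$$\Phi[k]e^{k\sigma}=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\sigma+it)e^{-ikt}\,dt. \tag{3.4}$$

For modulated $j$, the real $\tau$ with $\mu_j(z+i\tau)=\mu_j(z)$ form a group $\Gamma_j=(2\pi/m_j)\mathbb Z$, where $m_j$ is a positive integer. Consequently, for $s=\pm1$,

$$e^{sh_j}[k]=0\quad\text{unless}\quad k\equiv s\omega_j\pmod{m_j}. \tag{3.5}$$

### B. High Harmonics Without Feedback

In this subsection all oscillators are loop-free. A function written without an argument is evaluated at $\sigma$, and limits are taken as $\sigma\to+\infty$. The letter $c$ denotes positive constants depending only on the network.

*Proposition 3.4:* The relation $l\prec j$, defined by $h_j-h_l\to+\infty$, is a total order. If $j$ is modulated and $p$ is its largest modulator, then

$$h_j^{(q)}\sim I_{jp}S_p\,(h_p')^q=h_j^{1+o(1)},\qquad q=0,1,2,3. \tag{3.6}$$

Moreover, $h_l'=O(h_j')$ when $l\prec j$, and $|h_j^{(q)}(\sigma+it)|=O(h_j^{(q)})$ uniformly in $t$ for $q=1,2,3$.

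*Proof:* Use induction on the depth, the length of the longest chain ending at an oscillator. At depth zero, $h_j=\omega_j\sigma$ with distinct $\omega_j$, and the claims are clear.

Assume them below a given depth. The functions $\sigma$ and $S_l$, for $l$ of smaller depth, tend to infinity, and their pairwise ratios tend to $0$ or $\infty$. Each difference of two of the $h$'s up to the given depth is a nontrivial linear combination of these functions. It therefore tends to $\pm\infty$.

For $l$ of smaller depth, $h_l''=o((h_l')^2)$ and $h_l'''=o((h_l')^3)$, so $S_l^{(q)}\sim S_l(h_l')^q$. For $l\prec p$, we have $S_l=o(S_p)$ and $h_l'=O(h_p')$. The term $p$ thus dominates (3.1) and its first three derivatives. Since $1\le h_p'=O(h_p^2)$ and $h_p\sim\log h_j$, (3.6) follows.

Let $l\prec j$. The bound $h_l'=O(h_j')$ is trivial if $l$ is unmodulated. Otherwise $j$ is modulated, the largest modulator of $l$ does not exceed that of $j$, and (3.6) gives the bound. The last claim follows from the chain rule, because $|\sinh h_l(\sigma+it)|$ and $|\cosh h_l(\sigma+it)|$ are at most $\cosh h_l\le2S_l$. □

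The next step locates the peaks of $|e^{\pm h_j}|$ on a vertical line. For $s=\pm1$, let

$$E_j^s=\{\tau\in\mathbb R:S_j(z+i\tau)\equiv sS_j(z)\}.$$

This set is finite modulo $2\pi$. The distance to an empty set is taken as infinite. Define the nonnegative quantities

$$D_j^s(t)=S_j-s\operatorname{Re}S_j(\sigma+it),$$

$$\Delta_j^s(t)=\mu_j-s\operatorname{Re}\mu_j(\sigma+it)=\sum_lI_{jl}D_l^s(t).$$

*Proposition 3.5:* For large $\sigma$ and all $t$,

$$D_j^s(t)\ge cS_j\min\{(h_j')^2\operatorname{dist}(t,E_j^s)^2,\ 1/h_j\}. \tag{3.7}$$

If $j$ is modulated, with largest modulator $p$, then $\Gamma_j\subset E_p^+$,

$$\Delta_j^s(t)\ge c\min\{h_j''\operatorname{dist}(t,E_p^s)^2,\ h_j^{1/2}\}, \tag{3.8}$$

and, for each $\delta>0$,

$$\Delta_j^+(t)\to\infty\quad\text{uniformly on }\operatorname{dist}(t,\Gamma_j)\ge\delta. \tag{3.9}$$

*Proof:* For unmodulated $j$, $D_j^s(t)=S_j(1-s\cos\omega_jt)$, which gives (3.7). Let $j$ be modulated and assume (3.7) for its modulators. The term $l=p$, together with (3.6), gives (3.8).

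Let $\Gamma$ be the intersection of the $E_l^+$ over the modulators of $j$. If $t$ is bounded away from $\Gamma$, it is bounded away from some $E_l^+$. Since $S_l/h_l\to\infty$, (3.9) holds with $\Gamma$ in place of $\Gamma_j$. But $\Gamma\subset\Gamma_j$, and $\Delta_j^+$ vanishes on $\Gamma_j$. So $\Gamma=\Gamma_j$. Near $\Gamma_j$, the distances to $\Gamma_j$ and to $E_p^+$ agree, and therefore

$$\Delta_j^+(t)\ge c\min\{h_j''\operatorname{dist}(t,\Gamma_j)^2,\ 1\}. \tag{3.10}$$

It remains to prove (3.7) for $j$. We use $\sinh(x-x')\le e^{-x'}\sinh x$ for $x'\ge0$. If $\operatorname{Re}h_j(\sigma+it)\le0$, then (3.2) gives $|\operatorname{Re}h_j(\sigma+it)|\le h_j-2\sigma$. Hence $D_j^s(t)\ge(1-e^{-2\sigma})S_j$, which suffices. Otherwise,

$$s\operatorname{Re}S_j(\sigma+it)\le S_je^{-\Delta_j^+(t)}\max\{0,\ s\cos\operatorname{Im}h_j(\sigma+it)\}. \tag{3.11}$$

Fix a small $\eta>0$. If $\operatorname{dist}(t,\Gamma_j)\ge\eta/h_j'$, then (3.10) and $h_j''/(h_j')^2\sim1/h_j$ give $\Delta_j^+(t)\ge c/h_j$, and (3.7) follows.

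In the remaining case, $t=\gamma+\tau$ with $\gamma\in\Gamma_j$ and $|\tau|h_j'<\eta$. Taylor's formula and Proposition 3.4 give

$$\operatorname{Im}h_j(\sigma+it)=\omega_j\gamma+\tau h_j'(1+o(1)).$$

If $e^{i\omega_j\gamma}=s$, then $\gamma\in E_j^s$, and the last factor in (3.11) is at most $1-c(\tau h_j')^2$. If not, that factor is at most $1-c$ for sufficiently small $\eta$, since $e^{i\omega_j\gamma}$ takes finitely many values. Either bound gives (3.7). □

*Proposition 3.6:* For modulated $j$, put $L_j=e^{h_j}/\sqrt{h_j''}$.

1. Uniformly in $k$, $e^{h_j}[k]e^{k\sigma}=O(L_j)$ and $e^{-h_j}[k]e^{k\sigma}=o(L_j)$.
2. If $l\prec j$ is modulated, then $L_l=o(L_j)$.
3. If $k\to+\infty$ with $k\equiv\omega_j\pmod{m_j}$, and $\sigma$ solves $h_j'(\sigma)=k$, then

$$e^{h_j}[k]e^{k\sigma}\sim m_jL_j/\sqrt{2\pi}. \tag{3.12}$$

*Proof:* By definition,

$$|e^{h_j(\sigma+it)}|=e^{h_j-\Delta_j^+(t)},\qquad |e^{-h_j(\sigma+it)}|=e^{h_j-2\omega_j\sigma-\Delta_j^-(t)}.$$

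Equations (3.6) and (3.8) give

$$\int_{-\pi}^{\pi}e^{-\Delta_j^s(t)/2}\,dt=O\big((h_j'')^{-1/2}\big). \tag{3.13}$$

With (3.4), this proves 1).

If $l$ and $j$ have the same largest modulator, then $h_l''/h_j''$ tends to a positive constant. Otherwise $h_l=o(h_j)$, while $h_j''=h_j^{1+o(1)}$. In both cases 2) follows.

In 3), the integrand of (3.4) has period $2\pi/m_j$, so we integrate over $|t|\le\pi/m_j$ and multiply by $m_j$. By (3.9) and (3.13), the part $|t|\ge\delta$ contributes $o(L_j)$. On $|t|<\delta$, with $\delta$ small, substitute $t=x/\sqrt{h_j''}$. Since $h_j'''=o((h_j'')^{3/2})$,

$$\exp\{h_j(\sigma+it)-h_j-ikt\}\to e^{-x^2/2}$$

uniformly for bounded $x$. By (3.8), the modulus of the left side is at most $e^{-cx^2}+e^{-c\sqrt{h_j}}$. The second term has negligible integral over the range of $x$, and (3.12) follows. □

### C. Uniqueness

Feedback is now allowed again. Let $Q$ be a common multiple of all the $m_j$ and all the $2\omega_j$. The following theorem limits the harmonics that a combination of modulated carriers can miss.

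*Theorem 3.2:* Let $F=\sum_{j\in J}c_jS_j$, where the oscillators in $J$ are modulated and each $c_j\ne0$. Let $\nu$ be an integer such that

$$J_\nu=\{j\in J:\nu\equiv\pm\omega_j\pmod{m_j}\}$$

is nonempty. Then the coefficients $F[k]$ with $k\equiv\nu\pmod Q$ have two properties.

1. In at least one of the directions $k\to+\infty$ and $k\to-\infty$, all but finitely many are nonzero.
2. In each direction, infinitely many are nonzero.

*Proof:* Since $F[-k]=-F[k]$ and $J_{-\nu}=J_\nu$, replacing $\nu$ by $-\nu$ exchanges the directions. Put

$$\Phi(z)=\sum_{k\equiv\nu\ (Q)}F[k]e^{kz}=\frac1Q\sum_{q=0}^{Q-1}e^{-2\pi i\nu q/Q}F(z+2\pi iq/Q).$$

By (3.5), this averaging annihilates $e^{sh_j}$ unless $\nu\equiv s\omega_j\pmod{m_j}$. In that case its summands have period $Q/m_j$ in $q$. Hence

$$\Phi=\sum_a\gamma_ae^{\psi_a},\qquad\gamma_a\ne0, \tag{3.14}$$

where the $\psi_a$ are the functions $sh_j(z+2\pi iq/Q)$ with $j\in J$, $\nu\equiv s\omega_j\pmod{m_j}$, and $0\le q<Q/m_j$. By Proposition 3.2, no two of them differ by a constant.

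*Case 1: Every member of $J_\nu$ is loop-free.* Let $j$ be the largest member, and choose the sign of $\nu$ so that $\nu\equiv\omega_j\pmod{m_j}$. With $h_j'(\sigma)=k$, Proposition 3.6 gives

$$F[k]e^{k\sigma}\sim\frac{c_jm_jL_j}{2\sqrt{2\pi}}\qquad(k\to+\infty,\ k\equiv\nu).$$

This proves 1).

For 2), allow either sign of $\nu$, and suppose that $\Phi[k]=0$ for all large positive $k$. Let $K=\mathbb C(z,e^z,\Phi,\Phi',\dots)$. A polynomial in these generators is a polynomial in $z$ whose coefficients are functions of $e^{-z}$, meromorphic at zero. So each nonzero element of $K$ is asymptotic to some $Cz^\alpha e^{\beta z}$ as $\sigma\to\infty$, uniformly for $|t|\le\pi$. An entire function algebraic over $K$ is a root of a monic polynomial with such coefficients. It is therefore $O(e^{C\sigma})$ in this half-strip for some $C$.

Let $\psi$ be one of the $\psi_a$ or a difference of two of them. It is imaginary on the imaginary axis and has the form

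$$\psi(z)=\omega z+\sum_ku_ke^{kz},\qquad\omega\in\mathbb Z.$$

For $k\ne0$, the $k$th Fourier coefficient of $t\mapsto\operatorname{Re}\psi(\sigma+it)$ is thus $u_k\sinh k\sigma$. If $e^\psi$ is algebraic over $K$, then so is $e^{-\psi}$, and $\operatorname{Re}\psi=O(\sigma)$. This forces $u_k=0$ for $k\ne0$, so $\psi$ is affine and $e^\psi\in K$.

No $\psi_a$ is affine, because the $\mu_j$ are periodic and nonconstant. Group the terms of (3.14) whose exponents differ by affine functions. Within a group the differences have nonzero integer slopes, so the group sums to $R\,e^{\psi_a}$, with $R$ a nonzero Laurent polynomial in $e^z$. Then

$$\sum_{\text{groups}}R\,e^{\psi_a}-\Phi\cdot e^0=0$$

is a linear relation over $K$ that contradicts Proposition 3.3, part 2).

*Case 2: Some member of $J_\nu$ is not loop-free.* Choose $j\in J_\nu$ with least $r_j$, and put $r=r_j<\infty$. Write $\Phi(z)=e^{\nu z}\chi(e^{Qz})$. By Proposition 3.1 and the choice of $Q$, the function $\chi$ is holomorphic in an annulus of outer radius $w_0=e^{Qr}$. It continues across the outer circle except possibly at $w_0$, where it has a Puiseux expansion. If $\Phi$ is branched at $z=r$, singularity analysis shows that $F[k]\ne0$ for all large $k\equiv\nu$. The same applies to $-\nu$, and both assertions follow. It remains to show that the branching cannot cancel.

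Let $\mathcal G$ consist of the functions $h_m(z+2\pi iq/Q)$ with $r_m\ge r$ and $0\le q<Q$. Work in a small half-disk to the left of $r$, and let a star denote continuation once around $r$. Continuation preserves the equations (3.1) and preserves nonconstancy. Proposition 3.3 thus applies to the starred and unstarred functions together.

Suppose that $\Phi^*=\Phi$. Call $l$ *matched* if $h_l^*=\pm g+\kappa$ for some $g\in\mathcal G$ and some constant $\kappa$. One of $\pm h_j$ occurs in (3.14), and its starred exponential can cancel only against an unstarred one. So $j$ is matched.

If $l$ is matched with $g=h_m(z+i\tau)$, then

$$\omega_lz+\sum_{l'}I_{ll'}\sinh h_{l'}^*=\kappa\pm\Big(\omega_m(z+i\tau)+\sum_{m'}I_{mm'}\sinh h_{m'}(z+i\tau)\Big).$$

On each side, no two exponents (including $0$) differ by a constant. By Proposition 3.3, each modulator $l'$ of $l$ therefore satisfies $h_{l'}^*=g_1+\kappa_1$, where $g_1=\pm h_{m'}(z+i\tau)$ for a modulator $m'$ of $m$. The coefficients of $e^{g_1}$ and $e^{-g_1}$ on the right are opposite. On the left they are $I_{ll'}e^{\kappa_1}/2$ and $-I_{ll'}e^{-\kappa_1}/2$. Hence $\kappa_1\in i\pi\mathbb Z$.

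By induction, every ancestor $l$ of $j$ is matched with an imaginary constant. So $h_l^*$ extends to the strip $|\sigma|<r$ and is imaginary on the imaginary axis. These extensions give a real solution of the equations (2.1) for the ancestors of $j$. That solution is unique, so $h_l^*=h_l$ for every ancestor, and then $h_j^*=h_j$ by (3.1). The Puiseux series of $h_j$ at $r_j$ thus has only integral exponents, contrary to Proposition 3.1. □

For a reduced network with output of period $2\pi$, write $b_k=\beta_k+p_k$. Here $\beta_k$ is the sine coefficient of the output of the core, and $p_k\ge0$ is the amplitude of the pure carrier of frequency $k$ (zero if there is none). Hats refer to a second network.

*Theorem 3.3:* Let two reduced networks, of any sizes, satisfy (2.3) and have outputs of period $2\pi$.

1. If $|b_k|=|\hat b_k|$ for all sufficiently large $k$, their cores coincide up to relabeling. In particular, if neither has a pure carrier, the networks coincide.
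2. The equality $|b_k|=|\hat b_k|$ holds for every $k$ if and only if the cores coincide and, for each $k$,

$$\hat p_k=p_k\quad\text{or}\quad\hat p_k=-2\beta_k-p_k. \tag{3.15}$$

*Proof:* By Theorem 3.1 the frequencies are integers. In the joint network, put

$$F=\sum_j(A_j-\hat A_j)S_j,\qquad G=\sum_j(A_j+\hat A_j)S_j,$$

where the sums run over the modulated oscillators. The pure carriers affect finitely many harmonics, so for all large $|k|$,

$$4F[k]G[k]=b_{|k|}^2-\hat b_{|k|}^2=0. \tag{3.16}$$

Suppose that $A_j\ne\hat A_j$ for a modulated $j$. Then $A_j+\hat A_j>0$, and Theorem 3.2 applies to both $F$ and $G$ with $\nu=\omega_j$. In one direction along this residue class, $G[k]$ is eventually nonzero. In that same direction, $F[k]$ is nonzero infinitely often. This contradicts (3.16).

The cores therefore have the same output, and Theorem 3.1 gives 1). Assertion 2) now amounts to $|\beta_k+p_k|=|\beta_k+\hat p_k|$. □

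In particular, the magnitudes determine the five positive parameters of a periodic cascade (2.4). They determine the six of (2.5) up to exchange of the two branches. When the whole spectrum is observed, periodicity need only be assumed for the true signal. Indeed, every output is almost periodic, and one with the same spectral lines has the same period.

A fitness function can use only finitely many harmonics. Fix integers $n\ge1$ and $\eta\ge2$. Let $\Omega$ be the set of $n$-oscillator networks with

$$\omega_j\in\{1,\dots,\eta\},\qquad I_{jl},A_j\in[0,\eta],\qquad\rho(I)\le1-1/\eta,$$

in which each $j$ has either $A_j=0$ or $\sum_lI_{jl}\ge1/\eta$. Define the spectral estimation error

$$\mathcal E_d=\frac1d\sum_{k=1}^d\big(|b_k|-|\hat b_k|\big)^2. \tag{3.17}$$

*Corollary 3.1:* There are $d$, $C$, and $\alpha>0$, depending only on $n$ and $\eta$, such that any two networks in $\Omega$ satisfy

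$$\int_0^{2\pi}(y-\hat y)^2\,dt\le C\,\mathcal E_d^{\,\alpha}. \tag{3.18}$$

Moreover, $\mathcal E_d=0$ if and only if their reduced forms coincide.

*Proof:* It suffices to treat each of the finitely many pairs of frequency vectors. The other parameters then range over a compact semialgebraic set. By the implicit function theorem, the functions $b_k^2-\hat b_k^2$ and the integral in (3.18) are analytic near this set.

The ideal generated by all the $b_k^2-\hat b_k^2$ is generated by those with $k\le d$, for some $d$. So $\mathcal E_d=0$ implies equality of all the magnitudes. Networks in $\Omega$ have no pure carriers, and Theorem 3.3 shows that the reduced forms coincide. The converse is clear, and Łojasiewicz's inequality gives (3.18). □

Suppose that a GA searches finitely many chromosomes in $\Omega$, one of which is the true network, with the noise-free error (3.17). The nonzero errors have a positive minimum. Hence convergence of the least error to zero in probability, the property considered in [1, Theorem 3.1], implies that the best chromosome has the true reduced network with probability tending to one.

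## IV. Examples

The first example accounts for the experiment in [1]. The others mark the limits of Theorem 3.3. They use the Bessel expansion

$$\sin(x+I\sin x')=\sum_{q\in\mathbb Z}J_q(I)\sin(x+qx'). \tag{4.1}$$

*Example 4.1: (Short Records)* The true and estimated cascades in [1] are

$$y=\sin(30t+20\sin(200t+50\sin150t)),$$

$$\hat y=\sin(33t+20\sin(447.63t+74.38\sin97.5t)).$$

The record consists of 1000 samples at $10^7$ samples/s, so $0\le t\le10^{-4}$. The two middle phases have initial slopes $7700$ and $7699.68$. By $|\sin x-x|\le|x|^3/6$, they differ by less than $7.2\times10^{-5}$ on the record. Therefore

$$|y-\hat y|\le3\times10^{-4}+20\,(7.2\times10^{-5})<0.002,$$

while the measurement noise has amplitude $0.25$. The close fit is explained by the shortness of the record. By Theorem 3.3, applied with a common period, the two signals differ in the magnitudes of infinitely many harmonics. □

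*Example 4.2: (Pure Carriers)* Let $y=\sin(t+4\sin4t)+A\sin t$. The numbers $|1+4q|$ are distinct, so $b_1=J_0(4)+A$, and $A$ affects no other harmonic. Since $J_0(4)<0$, both $A=0$ and $A=-2J_0(4)$ are admissible, and they give the same magnitudes. The second alternative in (3.15) does occur. □

*Example 4.3: (Negative Indices)* Let $y_\pm=\sin(t\pm\sin4t)$. In both signals, the harmonic $|1+4q|$ has magnitude $|J_q(1)|$. They are not related by a delay and a sign. If $y_-(t)=\pm y_+(t+\tau)$, the first harmonic forces $\tau\in\pi\mathbb Z$ and then $y_-=y_+$. But the fifth harmonics have opposite signs. □

*Example 4.4: (Nonperiodic Signals)* Let $\omega_1,\omega_2,\omega_3$ be positive and rationally independent. Consider the cascade

$$y=\sin(\omega_3t+5\sin(\omega_2t+\sin\omega_1t))=\sum_qJ_q(5)\sin((\omega_3+q\omega_2)t+q\sin\omega_1t).$$

The $q$th term has its lines in $\pm(\omega_3+q\omega_2+\omega_1\mathbb Z)$, and these sets are disjoint. Since $J_1(5)<0$, the signal

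$$\hat y=y-2J_1(5)\sin((\omega_3+\omega_2)t+\sin\omega_1t)$$

also comes from a network satisfying (2.3) with no pure carrier. It differs from $y$ only in the sign of the term $q=1$, so the magnitude spectra agree. Thus separated sidebands can hide an entire modulated carrier. By Theorem 3.3, this cannot happen at any rational frequency ratios. □

## V. Concluding Remarks

For periodic FM networks with zero initial phases that satisfy (2.3), the magnitude spectrum determines the reduced network up to the explicit ambiguity (3.15). On the bounded sets of Corollary 3.1, a fitness function built from finitely many magnitudes has no false global minimizers when the target belongs to the set.

The proof gives no explicit values for $d$, $C$, or $\alpha$, and it does not show that the minimizer can be found efficiently. Feedback in (2.1) is instantaneous, whereas digital instruments such as the DX7 delay it by one sample [21]. Delayed feedback and time-varying envelopes are not covered. The classification of networks with equal magnitudes under arbitrary initial phases or irrational frequency ratios also remains open.
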